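# Exponentially small invasion thresholds for conditional moral assessment under private opinions

Claude

*Autonomous unpublished manuscript*

## Abstract

Indirect reciprocity can spread among defectors only if enough discriminators are present at the start. Sasaki, Okada and Nakai showed that their Staying norm, which withholds judgment when the recipient is bad, reduces this threshold to the order of the assessment error. Their result requires that everyone hold the same opinions. Here we remove that requirement and determine how small the threshold can be made. We consider an infinite, well-mixed population of cooperators, defectors and discriminators, with images at a stationary state. Discriminators share a norm with $n$ possible images, but their opinions may be correlated in any way. For fixed payoffs and error rates, the best threshold has order $n^2\gamma^{-n}$, where $\gamma>1$ is an explicit function of the error rates. The lower bound covers all stochastic norms that update the donor's image and base help on the recipient's image. A norm tuned to the error rates attains this order, and with six images its threshold is already at most of the order of the cube of the assessment error. A simpler norm, which needs only bounds on the error rates, also has an exponentially small threshold.

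# Introduction

People often help strangers who have been helpful to others. Such indirect reciprocity rests on social norms that turn observed actions into images [1]. The norms that can maintain cooperation under shared images are well understood [2,3]. Starting cooperation is a separate problem, because a rare discriminator meets few others who will reward her.

How many discriminators does it take? Suppose that help costs $c$ and yields a benefit $b>c$. Under binary first- and second-order norms with unconditional assessment, discriminators cannot advance against defectors from a frequency below $c/b$ [4]. Sasaki, Okada and Nakai [4], building on simulations by Nakai and Muto [5], overcame this barrier with Staying. This norm judges a donor by her action when the recipient is good, and preserves her image otherwise. Its threshold is

$$z_R=\frac{e_2c}{\lambda(b-c)},\qquad \lambda=(1-e_1)(1-2e_2),\tag{1}$$

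where $e_1$ and $e_2$ are the probabilities of implementation and assessment errors.

Equation (1) assumes public images. When opinions are private, a refusal that the donor considers justified may look unjustified to an observer, and such disagreements spread [6,7]. Okada, Sasaki and Nakai [8] analyzed Staying under solitary observation, where opinions are independent, and Morsky, Plotkin and Akçay [9] studied the convergence of its image dynamics. A short calculation in that model, given below, shows that the threshold of Staying then exceeds $c/(b+c)$, however rare the errors are.

Several remedies for disagreement are known. Simultaneous observation and gossip can correlate opinions enough to stabilize cooperation [10,11], and Murase and Hilbe [12] unified these mechanisms in terms of the correlation between two opinions. Tolerant scoring [13], three-valued images [14], graded scores [15] and the aggregation of several observations [16] can also support cooperation. To our knowledge, however, this literature contains neither a threshold that decreases exponentially with the number of images under private, noisy assessment, nor a matching lower bound over all norms.

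We establish both. Our norms combine the abstention of refs. 4 and 5 with graded scores, and we describe private information through pairs of opinions, following ref. 12. We also borrow two ideas from Hellman and Cover's theory of hypothesis testing with finite memory [17]: a counter whose extreme state is rarely left, and a bound on how well a finite memory can separate two hypotheses. The additional difficulty here is that the evidence depends on the images. Discriminators who think badly of almost everyone behave almost like defectors, and so continue to think badly of each other. A successful norm must exclude this self-confirming state.

# Results

We use the giving game with $b>c>0$, $0\le e_1<1$ and $0<e_2<1/2$. Cooperators (X), defectors (Y) and discriminators (Z) have frequencies $x$, $y$ and $z$, which follow the replicator dynamics. An intended donation is perceived as help with probability $\varepsilon=e_2+\lambda$, and an intended refusal with probability $e_2$. Put

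$$\gamma=\frac{\varepsilon(1-e_2)}{e_2(1-\varepsilon)}>1,\qquad \Lambda=\frac{\lambda}{\varepsilon(1-\varepsilon)}.$$

Each discriminator assigns one of $n$ images to each other player. A norm specifies the probability of helping a recipient with a given image. It also specifies a possibly random update of the donor's image, depending on the perceived action and on the observer's images of both players. We write $u_S$ for the probability that a discriminator intends to help a player of strategy $S$, $P_S$ for the payoff of $S$, and $P$ for the mean payoff.

As in ref. 4, payoffs are evaluated at a stationary state of the mean-field image dynamics (see Methods). We allow any joint distribution for two opinions about the same player, and there may be many stationary states. We say that a norm **secures takeover from** $z^*>0$ if there is $\nu>0$ such that, at every composition with $z\ge z^*$:

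- stationary states exist both for public and for independent opinions; and
- every stationary state, whatever the correlation of opinions, satisfies $P_Z-P\ge\nu(1-z)$.

Then $dz/dt\ge\nu z(1-z)$. Discriminators therefore take over from any initial frequency of at least $z^*$, against any mixture of cooperators and defectors.

We first consider Staying itself. With independent opinions and $x=0$, discriminators earn more than defectors exactly when

$$z>\frac{c(b-\lambda c)}{\lambda(b^2-c^2)},\tag{2}$$

and the right side exceeds $c/(b+c)$.

Our first norm, **Margin Staying**, separates the standard for helping from the standard for judging. Fix $\theta\in(0,1)$, $s>0$ and an integer $k\ge1$, and put $\Delta=e^{-2s^2k}$ and $\omega=\Delta/s$. An image is the number of favorable marks among $k$ marks, so $n=k+1$. A player is *acceptable* with at least $(\theta-s)k$ favorable marks and *exemplary* with at least $(\theta+s)k$. Discriminators help acceptable recipients. An observer updates the donor's image as follows.

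- With probability $\omega$, she makes one randomly chosen mark favorable.
- Otherwise, if she considers the recipient exemplary, she overwrites one randomly chosen mark, favorably for perceived help and unfavorably for perceived refusal.
- In all other cases she preserves the image.

**Theorem 1.** *Suppose that $e_2\le\theta-3s$ and $\varepsilon\ge\theta+3s$, and that $k$ is large enough that $\Delta\le\min\{s/2,\ c/(16bk)\}$. Then Margin Staying secures takeover from*

$$z_1=\max\left\{\frac{2}{s^2},\frac{4b}{b-c}\right\}e^{-2s^2k}.$$

*For $z\ge z_1$, every stationary state has $u_Z\ge1-\Delta$ and $u_Y\le\Delta$. At any fixed composition with $z\ge z_1$, the image dynamics also satisfy $\liminf u_Z\ge1-\Delta$ and $\limsup u_Y\le\Delta$, from any initial images and with any time-dependent correlation of opinions.*

Suitable $\theta$ and $s$ exist for all admissible error rates. The threshold can thus be made arbitrarily small without reducing errors and without sharing opinions.

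Our second norm, **Amnesty Staying**, uses memory more efficiently. Donors move on a ladder of images, and are judged mainly when the recipient is on the top rung. Two further images grant an amnesty to players at the bottom. The amnesty spreads when discriminators are too often seen refusing, and is otherwise almost never used. The norm is defined in Methods and depends on $b/c$, $e_1$ and $e_2$.

**Theorem 2.** *For every $n\ge6$, Amnesty Staying with $n$ images secures takeover from*

$$z_2=\frac{4096\,b^2}{c(b-c)(1-\varepsilon)^2}\,(n-3)^2\,\gamma^{-(n-3)}.$$

*For $z\ge z_2$, every stationary state has $u_Z\ge1-1/(32(n-3))$.*

For $n=6$ and fixed $b$, $c$ and $e_1$, this gives $z_2=O(e_2^3)$ as $e_2\to0$, whereas the public threshold (1) has order $e_2$. Table 1 gives a numerical comparison. No norm can improve the dependence on $n$.

**Theorem 3.** *Consider any norm with $n\ge3$ images, and any stationary state with independent opinions and $x=0$. If $P_Z>P_Y$, then*

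$$z\ge z_3=\frac{c\,\Lambda^2}{8(b+c)}\binom{n-1}{2}\gamma^{-(n-1)}.$$

For $x=0$ we have $P_Z-P=y(P_Z-P_Y)$. The infimum of the frequencies from which an $n$-image norm secures takeover therefore lies between $z_3$ and $z_2$. For fixed $b$, $c$, $e_1$ and $e_2$, it is

$$\Theta\!\left(n^2\gamma^{-n}\right)\qquad(n\to\infty).$$

If only public opinions are considered, the corresponding order is $\gamma^{-n}$ (see Methods). Privacy thus costs a factor of order $n^2$ and leaves the exponential rate unchanged.

# Discussion

Staying succeeds under public information because observers judge only interactions in which a discriminator would have intended to help. Private opinions destroy this property, and a margin restores it approximately. Two observers may disagree about a player's exact score, but it is very rare for one to find her exemplary while the other finds her unacceptable. A small rate of unearned forgiveness outweighs the remaining disagreement.

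These gains have costs. Both norms use more than two images and rely on rare transitions, so images may settle slowly. Our estimates for Margin Staying call for hundreds of marks at the parameters of Table 1. Amnesty Staying needs few images, but it is tuned to the error rates, and its purpose is to show that Theorem 3 is sharp. We control all its stationary states, but do not prove that its image dynamics converge to one.

Takeover is proved for the three strategies of ref. 4. Strict stability against all strategies is impossible with independent opinions, because a mutant who helps at random at the residents' rate is neutral [12]. Under Amnesty Staying, a rare mutant whose decisions do not depend on her own image gains at most $O(1/n)$ in a population of discriminators (see Methods).

Our lower bound does not cover action rules that use a self-image, or norms that also update the recipient's image. These extensions, together with finite populations and competition between different norms, remain open.

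# Methods

**Observation, information, and errors.** Intended help fails with probability $e_1$, and an observer misreads the realized action with probability $e_2$. For Staying, this is the same as reversing the verdict with probability $e_2$, as in ref. 4.

A norm consists of helping probabilities $\sigma_j\in[0,1]$ and $n\times n$ stochastic matrices $T_{j,\mathrm C}$ and $T_{j,\mathrm D}$. These matrices update the donor's image when the observer's image of the recipient is $j$ and she perceives help or refusal, respectively.

Let $\pi_S$ be the distribution of a discriminator's image of an $S$-player. Let $\Pi_S$ be the joint distribution of two discriminators' images of the same $S$-player. We require only that both its marginals equal $\pi_S$. Opinions are *public* if each $\Pi_S$ is diagonal, and *independent* if $\Pi_S=\pi_S\otimes\pi_S$ for each $S$. With $x_S$ the frequency of $S$, put

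$$\pi=\sum_Sx_S\pi_S,\qquad \Pi=\sum_Sx_S\Pi_S,\qquad u_S=\sum_j\sigma_j\pi_S(j),\qquad u=\sum_Sx_Su_S.$$

**Image dynamics.** We make the usual mean-field assumption for an infinite population: the observer's image of the donor is independent of the opinions held about a newly drawn recipient. Given that the observer's image of the recipient is $j$, a discriminating donor intends to refuse with probability

$$\xi_j=\frac1{\pi(j)}\sum_{j'}\Pi(j,j')(1-\sigma_{j'}).$$

Help is then perceived with probabilities $a_{X,j}=\varepsilon$, $a_{Y,j}=e_2$ and $a_{Z,j}=\varepsilon-\lambda\xi_j$. Images evolve by $d\pi_S/dt=\pi_SM_S-\pi_S$, where

$$M_S=\sum_{j:\,\pi(j)>0}\pi(j)\left[a_{S,j}T_{j,\mathrm C}+(1-a_{S,j})T_{j,\mathrm D}\right].\tag{3}$$

Since $0<a_{S,j}<1$, the three matrices have the same positive entries.

A *stationary state* is a choice of the $\pi_S$ and $\Pi_S$ such that $\pi_SM_S=\pi_S$ and the matrices have a single recurrent class. The last condition excludes images that merely record an initial labeling. For Staying, it excludes only the frozen state in which nobody is good, which ref. 4 also sets aside.

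Under both of our norms, the top image can be reached from every image, whatever $\Pi$ is. The invariant distributions of the $M_S$ are therefore unique and continuous in $\Pi$. Brouwer's theorem then gives a stationary state for public opinions, for independent opinions, and for any other continuous rule that determines the $\Pi_S$ from their marginals.

**Evolutionary dynamics.** The replicator equation is $dx_S/dt=x_S(P_S-P)$. Omitting the common positive factor $1-e_1$, the payoffs are

$$P_X=b(x+zu_X)-c,\qquad P_Y=b(x+zu_Y),\qquad P_Z=b(x+zu_Z)-cu.\tag{4}$$

Throughout, let $\delta=c/(8b)$.

**Lemma.** *Suppose that $z>0$ and*

$$u_Z\ge\frac34,\qquad u_Y\le\frac{(b-c)z}{4b},\qquad (x+z)(u_X-u_Z)\le\delta(1-u).\tag{5}$$

*Then $P_Z-P\ge\frac14(b-c)zy+\frac34cx(1-u_X)$.*

*Proof.* From (4), $P=(b-c)(x+zu)$, and rearranging gives

$$P_Z-P=y\left[(b-c)z(u_Z-u_Y)-cu_Y\right]+cx(1-u_X)-(b-c)zx(u_X-u_Z).\tag{6}$$

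The square bracket is at least $\frac34(b-c)z-bu_Y\ge\frac12(b-c)z$. Next,

$$1-u=(x+z)(1-u_X)+z(u_X-u_Z)+y(1-u_Y).$$

The middle term is at most $\delta(1-u)$, so $1-u\le2[(x+z)(1-u_X)+y]$. Using (5) again, $x(u_X-u_Z)\le2\delta[x(1-u_X)+y]$. The term subtracted in (6) is therefore at most $\frac14cx(1-u_X)+\frac14(b-c)zy$. ∎

To prove takeover from $z^*$, it suffices to verify (5), together with a uniform positive lower bound on $1-u_X$, at all stationary states with $z\ge z^*$.

**Staying with independent opinions.** Let $x=0$ and $z>0$. Under Staying, $u_S$ is the probability of a good image, and (3) gives the equations of ref. 8:

$$u_Y=e_2,\qquad u_Z=e_2+\lambda\,\frac{yu_Y^2+zu_Z^2}{u}.$$

Put $m=z(u_Z-e_2)/e_2>0$, so that $u=e_2(1+m)$. The second equation becomes

$$z=\frac{m\,[1+(1-\lambda)m]}{\lambda(1+2m)},$$

whose right side increases with $m$. By (4), $P_Z-P_Y=e_2[bm-c(1+m)]$, which is positive exactly when $m>c/(b-c)$. Substitution gives (2).

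**Margin Staying: proof of Theorem 1.** We use Hoeffding's inequality [18]: if $N$ has distribution $\mathrm{Bin}(k,p)$, then each of the events $N\ge(p+s)k$ and $N\le(p-s)k$ has probability at most $\Delta$.

Let $z\ge z_1$. Let $\alpha$ be the probability that the observer considers the recipient exemplary. Let $d$ be the probability that she does so while a discriminating donor considers the recipient unacceptable. Clearly $d\le1-u$.

A mark is overwritten with probability $\rho=\omega+(1-\omega)\alpha\ge\max\{\omega,\alpha\}$. For an $S$-donor the new mark is favorable with probability $p_S$, where

$$p_X=\frac{\omega+(1-\omega)\alpha\varepsilon}{\rho},\qquad p_Y=\frac{\omega+(1-\omega)\alpha e_2}{\rho},\qquad p_Z=p_X-\frac{(1-\omega)\lambda d}{\rho}.$$

In particular,

$$p_X\ge\varepsilon,\qquad 0\le p_X-p_Z\le d/\rho,\qquad p_Y\le e_2+\omega/\rho.\tag{7}$$

At a stationary state, $\pi_S=\mathrm{Bin}(k,p_S)$.

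If $p_S\le\theta$, an $S$-player is exemplary with probability at most $\Delta$. If $p_S\ge\theta$, she is unacceptable with probability at most $\Delta$. In either case the event defining $d$ has probability at most $\Delta$ for an $S$-recipient, whatever $\Pi_S$ is. Hence

$$d\le\Delta.\tag{8}$$

By (7), $p_X\ge p_Z\ge\varepsilon-\Delta/\omega\ge\theta+2s$. Cooperators and discriminators are thus exemplary with probability at least $1-\Delta$. This gives $u_Z\ge1-\Delta\ge3/4$ and $\alpha\ge(x+z)/2$.

Since $z\ge2\Delta/s^2$, it follows that $p_Y\le e_2+2\omega/z\le\theta-2s$. Therefore $u_Y\le\Delta\le(b-c)z/(4b)$.

For the third condition in (5), let $h=\lceil(\theta-s)k\rceil$ and $H(p)=\Pr[\mathrm{Bin}(k,p)\ge h]$. The hypotheses give $s<1/6$ and $2s^2k>1$, so $1\le h\le(\theta+s)k$. For $p\ge\theta+2s$,

$$H'(p)=\frac hp\Pr[\mathrm{Bin}(k,p)=h]\le k\Delta.$$

Consequently

$$(x+z)(u_X-u_Z)\le(x+z)\,k\Delta\,d/\alpha\le2k\Delta(1-u)\le\delta(1-u).$$

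Finally, $1-u_X\ge(1-p_X)^k\ge[(1-\varepsilon)z_1/4]^k$. The Lemma now proves takeover.

It remains to treat arbitrary initial images. Along a solution of the image dynamics, $\pi_S(t)$ is the law of the number of favorable marks when each mark is overwritten independently at rate $\rho(t)/k$, favorably with probability $p_S(t)$. The probability that some initial mark survives until time $t$ is at most $ke^{-\omega t/k}$. Thus $\pi_S(t)$ is within this total variation distance of $\mathrm{Bin}(k,\hat p_S(t))$, where

$$k\,\frac{d\hat p_S}{dt}=\rho\,(p_S-\hat p_S),\qquad \hat p_S(0)=0.$$

The argument for (8) gives $\limsup d\le\Delta$. Since $\rho\ge\omega$, the limit points of $\hat p_S$ lie between $\liminf p_S$ and $\limsup p_S$. Inequalities (7) hold at all times, so we obtain in turn $\liminf\hat p_Z\ge\theta+2s$, $\liminf\alpha\ge z/2$ and $\limsup\hat p_Y\le\theta-2s$. Hoeffding's inequality gives the stated limits. ∎

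**Evidence from a single action.** Consider a donor who intends to refuse with probability $\xi$. Her odds of being seen to refuse, divided by those of a cooperator, are

$$r(\xi)=\frac{\varepsilon(1-\varepsilon+\lambda\xi)}{(1-\varepsilon)(\varepsilon-\lambda\xi)}=1+\frac{\lambda\xi}{(1-\varepsilon)(\varepsilon-\lambda\xi)}.$$

This function increases from $r(0)=1$ to $r(1)=\gamma$. Since $r(\xi)\ge1+\Lambda\xi$, every integer $m\ge2$ satisfies

$$r(\xi)^m\ge\binom m2\Lambda^2\xi^2.\tag{9}$$

**Amnesty Staying: definition.** Let $k=n-3\ge3$, and put

$$\tau=\frac{1-\varepsilon}{4k},\qquad \beta=\frac{\delta\tau}{2}\le\frac\tau{16},\qquad \kappa=\frac{\beta}{2^{k+1}-2}.$$

In this notation,

$$z_2=\frac{16b}{(b-c)\tau\beta\gamma^k}.$$

For $\xi\le\tau$ we have $\varepsilon-\lambda\xi\ge\lambda/2$, and so

$$r(\xi)^k\le e^{\xi/(2\tau)}\le1+\xi/\tau.\tag{10}$$

Define $B(r)=\kappa\sum_{i=1}^k(2r)^i$ and $B_0(r)=\kappa(2r)^k$. Then $B(1)=\beta$ and, for $r\ge1$,

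$$\tfrac12\beta r^k\le B_0(r)\le B(r)\le\beta r^k.\tag{11}$$

Next put

$$\zeta=\frac{\tau}{8(1+B(\gamma))},\qquad \bar\xi=1-\frac{\zeta}{1+B(\gamma)},\qquad Q(r)=(r-1)\,\big(r-r(\tau/2)\big)\,(\gamma-r).$$

Let $q>0$ be the minimum of $Q(r(\xi))$ over $\tau\le\xi\le\bar\xi$, and let $\mu=qz_2\tau/4$. Write $Q(r)-\mu=\sum_{i=0}^3Q_ir^i$, and define the linear form

$$\ell=Q_0\,\pi(k)+\sum_{i=1}^3\frac{Q_i}{2^i\kappa}\,\pi(k-i).$$

Split it as $\ell=\ell^+-\ell^-$ according to the signs of its coefficients.

The images are the rungs $0,1,\dots,k$ and two amnesty images $\mathsf A_1,\mathsf A_2$. Discriminators help exactly those recipients with image $k$, $\mathsf A_1$ or $\mathsf A_2$. An observer attempts one of the following moves, each with probability $1/2$. She preserves the image unless a change is specified.

*Ladder move.* She attends to the action with probability $1$ if her image of the recipient is $k$, and with probability $\zeta$ otherwise. If she attends, perceived help raises a rung $i<k$ by one with probability $(1-\varepsilon)/2$. Perceived refusal lowers a rung $0<i<k$ by one with probability $\varepsilon$, and lowers rung $k$ by one with probability $\kappa\varepsilon$.

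*Amnesty move.* She ignores the action. Averaged over recipients, her transition probabilities are a common positive constant times

$$\begin{aligned}0\to\mathsf A_1&:\ \eta\,\ell^+,&\qquad \mathsf A_1\to0&:\ \ell^-+\eta,\\ \mathsf A_1\to\mathsf A_2&:\ \pi(\mathsf A_2)+\eta\,\pi(0),&\qquad \mathsf A_2\to\mathsf A_1&:\ \eta\,(\pi(0)+\eta).\end{aligned}$$

She does not need to know $\pi$. Since $\sum_j\pi(j)=1$, each expression is a linear form in $\pi$ with nonnegative coefficients. When her image of the recipient is $j$, she uses the coefficient of $\pi(j)$. The common constant is chosen small enough to give valid probabilities.

The parameter $\eta>0$ is taken sufficiently small, depending only on $b/c$, $e_1$, $e_2$ and $n$.

**Amnesty Staying: proof of Theorem 2.** Fix a stationary state with $z\ge z_2$. Put $g_S=\pi_S(k)>0$, $g=\pi(k)$ and $w_S=x_Sg_S/g$. Let $\xi$ be the probability that a discriminator intends to refuse, given that the observer attends. Put $r_X=1$, $r_Y=\gamma$ and $r_Z=r(\xi)$.

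*Step 1: balance equations.* The images form a path, so stationarity implies detailed balance. On the ladder,

$$\pi_S(k-i)=\kappa(2r_S)^ig_S\qquad(1\le i\le k).$$

For the amnesty images, $\pi_S(\mathsf A_1)=\eta R\,\pi_S(0)$ and $\pi_S(\mathsf A_2)=V\pi_S(0)$, where $R$ and $V$ do not depend on $S$ and satisfy

$$R=\frac{\ell^+}{\ell^-+\eta},\qquad V=\frac{R\,\pi(0)}{\pi(0)+\eta}\,(V+\eta).\tag{12}$$

With $W=\eta R+V$, it follows that

$$g_S=\frac1{1+B(r_S)+WB_0(r_S)},\qquad 1-u_S=B(r_S)\,g_S.\tag{13}$$

Hence $g_X\ge g_Z\ge g_Y$ and $1-u\le B(\gamma)g\le B(\gamma)u$. By (11), also $1-u\le2\pi(0)$.

Because $Q$ vanishes at $r_X$ and $r_Y$,

$$\ell=g\,[\,w_ZQ(r_Z)-\mu\,].\tag{14}$$

Moreover $\ell^-\le Kg$, where $K=\sum_i|Q_i|\gamma^i$.

*Step 2: bounds on disagreement.* Let $d$ be the probability that the observer's image of the recipient is $k$ while a discriminating donor intends to refuse. For any joint distributions, $d\le\sum_Sx_S\min\{g_S,1-u_S\}$. Also,

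$$\xi=\frac{(1-\zeta)d+\zeta(1-u)}{(1-\zeta)g+\zeta}.$$

The denominator lies between $\max\{g,\zeta\}$ and $1$, and exceeds the numerator by at least $\zeta u$. Using Step 1, we obtain

$$\xi\le w_X\beta+w_Y+w_Z\min\{1,B(r_Z)\}+\frac\tau8\tag{15}$$

and

$$\xi\le\frac{1-u}{\max\{g,\zeta\}},\qquad \xi\le1-\zeta u\le\bar\xi.\tag{16}$$

*Step 3: no stationary state has $\xi>\tau$.* Suppose that $\xi>\tau$. Then (15) gives $w_Y+w_Z\ge\tau/2$. Since $g_Z\ge g_Y$, we have $w_Z\ge z(w_Y+w_Z)\ge z_2\tau/2$. By (16), $Q(r_Z)\ge q$, so (14) yields $\ell\ge\mu g$.

Inequality (16) also gives $1-u\ge\zeta\tau$. Hence $\pi(0)\ge\zeta\tau/2$ and $g\ge\zeta\tau/B(\gamma)$. These bounds do not depend on $\eta$. For sufficiently small $\eta$ we therefore have $\eta\le\mu g/2$ and

$$R-1=\frac{\ell-\eta}{\ell^-+\eta}\ge\frac{\mu}{2K+\mu}\ge\frac{\eta}{\pi(0)}.$$

Then (12) gives $V\ge V+\eta$, a contradiction.

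*Step 4: the amnesty is rarely used.* We now know that $\xi\le\tau$. By (10) and (11), $B(r_Z)\le2\beta\le\tau/8$. By (11) and (13),

$$\frac{g_Y}{g_Z}\le\frac{2(1+W)}{(1+W)B_0(\gamma)}\le\frac4{\beta\gamma^k},\qquad\text{so}\qquad w_Y\le\frac4{z_2\beta\gamma^k}\le\frac\tau4.$$

Inequality (15) now improves to $\xi\le\tau/2$. Thus $Q(r_Z)\le0$ and $\ell\le-\mu g$, which implies $R\le\ell^+/\ell^-\le1-\mu/K$.

By (12), $V\le R(V+\eta)$, so $V\le\eta K/\mu$. For sufficiently small $\eta$,

$$W\le\eta\,(1+K/\mu)\le\min\{\beta,\ 1/(\beta\gamma^k)\}.$$

*Step 5: payoffs.* Equation (13) gives $g_X\ge g_Z\ge1-4\beta\ge3/4$ and $1-u_Z\le2\beta\le1/(32k)$. For defectors,

$$u_Y\le g_Y+W\le\frac3{\beta\gamma^k}\le\frac{(b-c)z}{4b}.$$

Using (10), (11), (13), (16) and $g\ge(x+z)/2$,

$$u_X-u_Z=B(r_Z)g_Z-\beta g_X\le B(r_Z)-\beta\le\frac{\beta\xi}{\tau}=\frac{\delta\xi}2\le\frac{\delta(1-u)}{x+z}.$$

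This verifies (5). Finally, $1-u_X=\beta g_X\ge3\beta/4$, and the Lemma applies. ∎

**Other mutants.** Under Amnesty Staying, let $n$ be large enough that $z_2\le1$, and let $z=1$. Consider a rare mutant whose decisions are independent of the image that an observer holds of her. Suppose that she intends to refuse with probability $\xi'$ when the observer attends, and put $B'=B(r(\xi'))$.

She intends to help with probability at least $g(1-\xi')\ge1-4\beta-\xi'$. By (13), residents intend to help her with probability at most $1/(1+B')+\beta$. Residents earn at least $(b-c)(1-4\beta)$, so her gain is at most

$$c\xi'-\frac{bB'}{1+B'}+5b\beta.$$

By (9) and (11), $B'\ge c_1k\xi'^2$ for some $c_1>0$ independent of $k$. If $\xi'\ge c/((b-c)c_1k)$, then $B'\ge c\xi'/(b-c)$, and the first two terms have a nonpositive sum. Otherwise $c\xi'=O(1/k)$. In both cases the gain is $O(1/n)$.

**Arbitrary norms: proof of Theorem 3.** Taking $\xi=1$ in (9) shows that $z_3\le c/(8(b+c))$. We may therefore assume $z\le c/(2b)$, and hence $y\ge1/2$.

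Restrict the images to the common recurrent class, where $\pi_Y$ and $\pi_Z$ are positive. Let $L_+$ and $L_-$ be the largest and smallest values of $\pi_Z(j)/\pi_Y(j)$.

By (4), the hypothesis reads $bz(u_Z-u_Y)>cu$. It implies $u_Z>u_Y$ and $cu_Y<bzu_Z$. Since $u_Z\le\min\{1,L_+u_Y\}$, we obtain

$$0<u_Y<\tfrac12,\qquad zL_+>c/b.\tag{17}$$

We next show that discriminators must sometimes refuse, whatever the observer thinks of the recipient. Independence of opinions gives

$$\xi_j=v_j(1-u_Y)+(1-v_j)(1-u_Z),\qquad v_j=\frac{y\pi_Y(j)}{\pi(j)}.$$

By (17),

$$v_j\ge\frac1{2(1+zL_+)}\ge\frac{c}{2(b+c)zL_+}.$$

We have both $\xi_j\ge v_j/2$ and $\xi_j\ge1-u_Z\ge L_-(1-u_Y)\ge L_-/2$. Thus every $j$ satisfies

$$\xi_j\ge\xi_*:=\max\left\{\frac{L_-}2,\ \frac{c}{4(b+c)zL_+}\right\}.\tag{18}$$

Put $a=\varepsilon-\lambda\xi_*$. Then $e_2\le a_{Z,j}\le a$, so (3) gives the entrywise inequalities

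$$\frac{1-a}{1-e_2}\,M_Y\le M_Z\le\frac a{e_2}\,M_Y.$$

The Markov chain tree theorem [19] states that, in a finite irreducible chain, the stationary probability of $j$ is proportional to the sum, over spanning trees directed toward $j$, of the product of the transition probabilities along the edges. Each tree here has at most $n-1$ edges. Hence

$$\frac{L_+}{L_-}\le\left(\frac{a(1-e_2)}{e_2(1-a)}\right)^{n-1}=\left(\frac{\gamma}{r(\xi_*)}\right)^{n-1}.\tag{19}$$

This is the Hellman–Cover bound [17], with the strength of the evidence reduced by disagreement.

Finally, $\xi_*^2$ is at least the product of the two quantities in (18). Combining this with (19) and (9),

$$z\ge\frac{c}{8(b+c)}\,\frac{L_-}{L_+\,\xi_*^2}\ge\frac{c}{8(b+c)}\,\frac{r(\xi_*)^{n-1}}{\xi_*^2\,\gamma^{n-1}}\ge z_3.\qquad∎$$

**Public opinions.** The inequality $zL_+>c/b$, and (19) with $\xi_*$ replaced by $0$, need neither independence nor the restriction on $z$. Since $L_-\le1$, they show that $P_Z>P_Y$ at $x=0$ always requires $z>(c/b)\gamma^{-(n-1)}$.

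Conversely, use the ladder alone, with $k=n-1$, $\beta=1/3$ and $\zeta=0$. With public opinions, a discriminator never intends to refuse when the observer attends. The unique stationary state has $u_X=u_Z=3/4$ and $u_Y\le6\gamma^{-k}$. By the Lemma, discriminators take over from $24b\gamma^{-(n-1)}/(b-c)$. The best public threshold therefore has order $\gamma^{-n}$.

# Tables

**Table 1. Frequencies above which discriminators outcompete defectors.**

| Norm | Opinions | Images | Threshold |
|---|---|---|---|
| Scoring, Simple-standing, Stern-judging, Shunning [4] | public | 2 | $0.69$ |
| Staying, equation (1) | public | 2 | $0.021$ |
| Staying, equation (2) | independent | 2 | $0.44$ |
| Margin Staying ($\theta=0.5$, $s=0.15$) | arbitrary | 301 | $\le1.3\times10^{-4}$ |
| Amnesty Staying | arbitrary | 6 | $\le3.6\times10^{-3}$ |
| Amnesty Staying | arbitrary | 7 | $\le1.4\times10^{-6}$ |

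Parameters are those of ref. 4: $b=1.5$, $c=1$ and $e_1=e_2=0.01$, for which $\gamma=4901$. The first row is $c/(\lambda b)$. The last three rows are the bounds of Theorems 1 and 2.
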